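# Forecasting High Dimensional Stationary Vector Autoregressions at All Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector autoregression (VAR) with $d$ series and $s$ regressors per equation can be forecast one step ahead with excess risk $s\log d/T$. We determine, up to logarithmic factors, how well it can be forecast at all horizons. The answer is governed by the $\ell_{4/3}$ norms of the multi-step coefficient vectors, and it holds locally at every sparse transition matrix of spectral norm below one. Over the class of Han, Lu and Liu, where $\|A\|_1\le M$ and $\|A\|_2\le\rho<1$, there is a phase transition at $M\rho=1$. Below it, all horizons together cost the same order as the first. Above it, the minimax rate is $T^{-\theta}$ with $\theta=2\log(1/\rho)/\log(M/\rho)<1$, so the spectral norm enters the exponent of the rate. A recursion of linear programs and shrinkage steps attains these rates. The iterated and direct forecasts built from the usual linear program both miss them by a power of $T$.

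## 1 Introduction

Large vector autoregressions are fitted mostly in order to forecast, and rarely for a single step. Let $X_1,\dots,X_T\in\mathbb R^d$ be observed from the stationary process

$$X_t=A^{\mathrm T}X_{t-1}+Z_t,\qquad Z_t\ \text{i.i.d.}\ N_d(0,\Psi).\tag{1.1}$$

The best forecast of $w^{\mathrm T}X_{t+h}$ at time $t$ is $(A^hw)^{\mathrm T}X_t$. A forecaster therefore needs the whole path $Aw,A^2w,\dots$, typically for a coordinate vector $w$.

The first point of this path is well understood. Han, Lu and Liu (2015) estimate each column of $A$ by a linear program based on the Yule–Walker equation. They bound its error in terms of the column sparsity $s$ and the norms $\|A\|_1$ and $\|A\|_2$, with temporal dependence appearing as a factor $1/(1-\|A\|_2)$. Kock and Callot (2015) and Basu and Michailidis (2015) analyze the lasso.

For later points there are two classical methods. The *iterated* forecast uses $\widehat A^hw$. The *direct* forecast regresses $w^{\mathrm T}X_{t+h}$ on $X_t$. In a correctly specified low dimensional model, iteration is the more efficient (Ing, 2003; Marcellino, Stock and Watson, 2006).

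Both methods meet difficulties in high dimensions. Powers of a sparse matrix need not be sparse, as Dettaa and Wang (2024) stress in their work on inference for individual coefficients. Iterating a bound on $\|\widehat A-A\|_1$ produces a factor $\|A\|_1^{h-1}$. A spectral norm bound would avoid this factor, but the available ones need more structure, such as symmetry (Han, Lu and Liu, 2015, Corollary 4.6) or sparsity of both rows and columns (Krampe and Paparoditis, 2020). These assumptions exclude hubs, that is, series that influence many others. We know of no minimax result for $A^hw$ with $h\ge2$ under column sparsity.

Our main results are as follows. Put $\nu=s\log d/T$ and

$$\Gamma(A)=\sum_{h\ge0}\ \min_{a\in\mathbb R^d}\Big\{\|A^hw-a\|_2^2+\nu\|a\|_{4/3}^2\Big\}.$$

(i) One polynomial time estimator has total risk, summed over all horizons, at most $\Gamma(A)$ up to a logarithm.

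(ii) No estimator improves on $\Gamma(A)$ by more than logarithms, even in a shrinking neighborhood of an arbitrary given model.

(iii) Suppose that $\|A\|_1\le M$ and $\|A\|_2\le\rho$, and let $\beta=\log(M/\rho)/\log(1/\rho)>1$. For $d=T^2$ and a large enough fixed $s$, the worst case total risk decays as follows.

| Forecast | Exponent of $1/T$ |
|---|---|
| minimax, attained here | $\min\{1,2/\beta\}$ |
| iterated linear program | at most $1/\beta$ |
| direct linear program | at most $1/(1+\beta)$ |

In particular, over all $s$-sparse matrices with $\|A\|_2\le\rho$, the parametric rate holds for $\rho<s^{-1/4}$ and fails for $\rho>s^{-1/4}$.

Several tools are borrowed. Our linear programs are Dantzig selectors (Candès and Tao, 2007). Centering an $\ell_1$ criterion at a preliminary estimate is familiar from transfer learning (Bastani, 2021). The minimum in $\Gamma$ is a form of Peetre's $K$-functional. The lower bound combines Fano's inequality with the second moment method for sparse mixtures, as used for linear functionals by Collier, Comminges and Tsybakov (2017). The closest static problem we know is that of Collier and Dalalyan (2017). They estimate a sum of Gaussian mean vectors, most of which vanish, and show that thresholding by groups gains a polynomial factor.

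Section 2 fixes the model and Section 3 describes the estimator. Section 4 states the results and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Background

We write $\|\cdot\|_r$ for the $\ell_r$ norm of a vector and for the induced matrix norm. Thus $\|A\|_1$ is the largest absolute column sum. The largest absolute entry is $\|A\|_{\max}$. The absolute entries of a vector $u$, in decreasing order, are $u_{(1)}\ge u_{(2)}\ge\cdots$.

Fix $q\in[0,1)$, $\rho\in(0,1)$ and $\kappa\ge1$, and assume $\kappa^{-1}I\preceq\Psi\preceq\kappa I$. For $s\ge1$, and with $0^0=0$, let

$$\mathcal A(s,\rho)=\Big\{A:\ \max_j\sum_i|A_{ij}|^q\le s,\ \ \|A\|_2\le\rho\Big\}.$$

The case $q=0$ is exact sparsity. Define

$$L=\log d,\qquad \lambda=(L/T)^{1/2},\qquad \bar s=s\lambda^{-q},\qquad \nu=\bar s\lambda^2 .$$

Unless stated otherwise, constants $c,C$ depend only on $q,\rho,\kappa$ and a design parameter $\bar\rho\in(\rho,1)$. Throughout we assume

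$$T\le d^2,\qquad d\ge C_*,\qquad \nu\le c_*,\tag{2.1}$$

for a large constant $C_*$ and a small constant $c_*$.

The stationary covariance $\Sigma=A^{\mathrm T}\Sigma A+\Psi$ has eigenvalues in $[\kappa^{-1},\kappa/(1-\rho^2)]$. The Yule–Walker equations read $\mathbb E X_tX_{t+h}^{\mathrm T}=\Sigma A^h$.

Fix a unit vector $w$ and put $w_h=A^hw$. For estimates $\widehat w=(\widehat w_h)_{h\ge1}$, define

$$R_h(\widehat w,A)=\mathbb E\|\widehat w_h-w_h\|_2^2,\qquad R(\widehat w,A)=\sum_{h\ge1}R_h(\widehat w,A).$$

On an independent copy of the process, the excess mean squared error of the forecast with coefficients $\widehat w_h$ is $(\widehat w_h-w_h)^{\mathrm T}\Sigma(\widehat w_h-w_h)$. So $R_h$ is the excess forecasting risk, up to constants.

For $\mu>0$, let

$$K_\mu(x)=\min_a\big\{\|x-a\|_2^2+\mu\|a\|_{4/3}^2\big\},$$

and let $P_\mu(x)$ be the minimizer. Then $\Gamma(A)=\sum_{h\ge0}K_\nu(w_h)$. The function $K_\mu^{1/2}$ is a norm, and

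$$K_\mu(x)\le\min\{\|x\|_2^2,\ \mu\|x\|_{4/3}^2\},\qquad K_{t\mu}\le tK_\mu\ \ (t\ge1),\qquad K_\nu(w)\ge\nu/2.\tag{2.2}$$

The last inequality follows from $\|a\|_{4/3}\ge\|a\|_2$.

## 3 Methods and Algorithms

Shrinkage leaves a small bias in each column of $\widehat A$. When $\widehat A$ multiplies a diffuse vector $u$, these biases can add up. We therefore correct each product $\widehat Au$ using the Yule–Walker equation of the single series $u^{\mathrm T}X_t$.

**Blocks.** Let $H=\lceil\nu^{-1/4}\rceil$ and $n_k=\lfloor T/(8(k+1)^2)\rfloor$ for $0\le k\le H$. Block $k$ consists of $n_k+1$ consecutive observations, preceded by $n_k$ unused ones. The blocks fit because $3\sum_kn_k<T$. By (2.1), each $n_k/L$ exceeds any prescribed constant.

Within block $k$, let $S$ and $S_1$ be the averages of $X_tX_t^{\mathrm T}$ and $X_tX_{t+1}^{\mathrm T}$ over its first $n_k$ times. Put $\lambda_k=C_1(L/n_k)^{1/2}$, with $C_1$ from Lemma B.2.

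**Pilot.** On block 0, compute the estimator of Han, Lu and Liu:

$$\widehat Ae_j\in\operatorname*{argmin}_v\|v\|_1\quad\text{subject to}\quad\|Sv-S_1e_j\|_\infty\le\lambda_0.\tag{3.1}$$

**Corrected multiplication.** Given $u$, let $u^{(r)}$ retain the entries whose rank in absolute value lies in $[2^r,2^{r+1})$, for $r\ge0$. Call $r$ *active* at step $k\ge1$ if $2^{r/2}k\nu\le1$. For each active $r$, solve on block $k$ the linear program

$$y^{(r)}\in\operatorname*{argmin}_y\|y-\widehat Au^{(r)}\|_1\quad\text{subject to}\quad\|Sy-S_1u^{(r)}\|_\infty\le\lambda_k\|u^{(r)}\|_2.\tag{3.2}$$

These programs are feasible, since the range of $S_1$ lies in that of $S$. Set $F_k(u)=\sum_{r\text{ active}}y^{(r)}$.

**Recursion.** Starting from $v_0=w$, and with a large constant $C_2$, let

$$v_k=F_k\big(P_{C_2k\nu}(v_{k-1})\big),\qquad k=1,\dots,H.\tag{3.3}$$

For $h\le H$, let $\widehat w_h$ be the projection of $v_h$ onto the Euclidean ball of radius $\rho^h$. For $h>H$, let $\widehat w_h=0$.

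The shrinkage in (3.3) prevents estimation errors from feeding on themselves. Every optimization above is convex, and no bound on $\|A\|_1$ is used.

## 4 Theoretical Properties

We begin with a risk bound that adapts to the individual model.

**Theorem 4.1.** *Let $A\in\mathcal A(s,\rho)$. With probability at least $1-d^{-2}$, for all $h\le H$,*

$$\|\widehat w_h-w_h\|_2\le C\sum_{k=1}^h\bar\rho^{\,h-k}K_{k\nu}(w_{k-1})^{1/2}.\tag{4.1}$$

*Moreover,*

$$R(\widehat w,A)\le C\sum_{k\ge1}K_{k\nu}(w_{k-1})\le C'\log(1/\nu)\,\Gamma(A).\tag{4.2}$$

In particular, the total risk is $O(\nu)$ whenever $\|A\|_{4/3}$ is at most a constant smaller than one.

The next theorem shows that $\Gamma$ is the correct measure of difficulty everywhere. Define the neighborhood

$$\mathcal N(A_0)=\big\{A_0+B:\ B\in\mathcal A(s,(1-\rho)/2),\ \|B\|_{\max}\le\lambda\big\}.$$

**Theorem 4.2.** *Suppose that $\bar s\le d^{1/4}$. For every $A_0\in\mathcal A(s,\rho)$, every admissible $\Psi$ and every unit vector $w$,*

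$$\inf_{\widetilde w}\ \sup_{A\in\mathcal N(A_0)}\frac{R(\widetilde w,A)}{\Gamma(A)}\ \ge\ \frac{c}{\log^3d}.$$

*The infimum is over all estimators, including those that know $A_0$ and $\Psi$.*

Every such neighborhood lies in $\mathcal A(2s,(1+\rho)/2)$. Tuned for this class, our estimator keeps the same ratio below $C\log T$ on all the neighborhoods at once.

**Example 4.3.** *Let $w=e_1$, and suppose that $w_h$ has at most $V_h$ nonzero entries. Then $\|w_h\|_{4/3}^2\le V_h^{1/2}\rho^{2h}$. For a fixed bandwidth or a lattice of fixed dimension, $V_h$ grows polynomially. The total risk is then $O(\nu)$ for every $\rho<1$.*

**Example 4.4.** *Let $w=e_1$, and let each column of $A$ have $b\ge2$ nonzero entries, equal to $\pm a$. Suppose that the $b^h$ backward paths of length $h$ from series 1 end at distinct series, up to the first $h$ with $b^h\ge\nu^{-2}$. Up to that horizon,*

$$K_\nu(w_h)\asymp(a^2b)^h\min\{1,\nu b^{h/2}\}.$$

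*For fixed $b$ and $a>b^{-3/4}$, the local risk thus exceeds $\nu$ by a power of $1/\nu$, up to logarithms. This threshold lies strictly between $b^{-1}$ and $b^{-1/2}$, where the path stops decaying in $\ell_1$ and in $\ell_2$ respectively.*

We now take $w=e_1$ and turn to the class of Han, Lu and Liu,

$$\mathcal M=\{A\in\mathcal A(s,\rho):\|A\|_1\le M\}.$$

**Theorem 4.5.** *Let $b=(M/\rho)^2\ge b_0>1$. Suppose that $s\ge b+2$, or that $b$ is an integer with $b\le s$. Suppose also that $\bar s\le\min\{d^{1/4},M/\lambda\}$. Then, for every $h\ge1$ with $b^{h-1}\le cd$,*

$$c\min\Big\{\rho^{2h},\ \nu\rho^{2h}+\frac{\nu(M\rho)^{h-1}}{\sqrt{\log d}}\Big\}\le\inf_{\widetilde w}\sup_{A\in\mathcal M}R_h(\widetilde w,A)\le C\min\big\{\rho^{2h},\ h\nu(M\rho)^{h-1}\big\}.$$

*The constants may also depend on $b_0$. The estimator of Section 3 satisfies the upper bound for all $h$ simultaneously.*

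**Corollary 4.6.** *In addition, let $d\ge T^2$ and fix $M$, allowing the constants to depend on it. Write $R^*=\inf_{\widetilde w}\sup_{A\in\mathcal M}R(\widetilde w,A)$.*

1. *If $M\rho<1$, then $c\nu\le R^*\le C\nu$.*
2. *If $M\rho=1$, then $c\nu\le R^*\le C\nu\log^2(1/\nu)$.*
3. *If $M\rho>1$ and $\theta=2\log(1/\rho)/\log(M/\rho)$, then*
$$c\big(\nu/\sqrt{\log d}\big)^{\theta}\le R^*\le C\big(\nu\log(1/\nu)\big)^{\theta}.$$

*Parts 1 and 3 also hold for estimating the long run vector $\sum_{h\ge1}A^he_1$ in squared Euclidean loss.*

For $q=0$, an integer $s\ge2$ and $M=\rho\sqrt s$, the constraint on $\|A\|_1$ is automatic. The exponent is then $\min\{1,4\log(1/\rho)/\log s\}$. It tends to zero as $\rho\to1$, even with two regressors per equation.

We next examine the classical forecasts, computed from the full sample with the usual tuning $\lambda_0=C_0\lambda$. Here $C_0$ is any sufficiently large constant. The iterated forecast is $\widehat A^he_1$, with $\widehat A$ from (3.1). The direct forecast minimizes $\|v\|_1$ subject to $\|Sv-S_he_1\|_\infty\le\lambda_0$, where $S_h$ is the lag $h$ sample autocovariance.

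**Proposition 4.7.** *Let $q=0$ and $\Psi=I$. Fix $s,M,\rho$ as in Theorem 4.5 with $M>1$, and put $\beta=\log(M/\rho)/\log(1/\rho)$. For $d=T^2$ and large $T$, the worst case total risk over $\mathcal M$ is at least $c\nu^{1/\beta}$ for the iterated forecast and $c\nu^{1/(1+\beta)}$ for the direct forecast. Here $c$ does not depend on $T$.*

For $\beta>2$, iteration therefore needs at least the square of the optimal sample size, up to logarithms.

Finally, a model of lag $p\ge2$ can be stacked into the form (1.1). Its noise is then singular and its companion matrix has spectral norm at least one. The last theorem covers this case, with $d$ denoting the stacked dimension.

**Theorem 4.8.** *Keep the sparsity condition on $A$. Replace the conditions on $\|A\|_2$ and $\Psi$ by*

$$\|A^k\|_2\le\kappa\rho^k\ \ (k\ge0),\qquad\|A\|_1\le\kappa,\qquad\kappa^{-1}I\preceq\Sigma\preceq\kappa I.$$

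*Then a variant of (3.3), described in the proof, satisfies (4.2).*

## 5 Discussions

In a correctly specified sparse VAR, estimating every equation at the optimal rate does not give optimal forecasts. The obstruction in our lower bounds is a collection of weak hubs that cannot be located. Their effects are small in each equation but add up once $A^hw$ has spread over many series. Assuming sparse rows as well as columns removes the obstruction by excluding these hubs.

Some questions remain. The logarithmic factors are matched only in part 1 of Corollary 4.6. The tuning uses $s$, $q$, $\rho$ and $\kappa$. For higher lags we prove only the upper bound. We have not studied the estimator numerically.

## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

By Lemma B.3, we may treat the blocks as independent at a cost of $d^{-4}$ in probability. We work on the event that:

- (B.2) holds in every block;
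- (B.1) holds in block 0 for $e_1,\dots,e_d$;
- (B.1) holds in block $k\ge1$ for each dyadic piece of the input to $F_k$.

That input depends only on earlier blocks, so Lemma B.2 applies to it conditionally. Since $H\le\sqrt d+1$, the total failure probability is at most $d^{-2}$.

**Lemma A.1.** *On this event, $\|\widehat A\|_1\le\|A\|_1$ and $\|\widehat A-A\|_1\le C\bar s\lambda$.*

*Proof.* The column $Ae_j$ is feasible in (3.1), which gives the first claim. Let $\xi=(\widehat A-A)e_j$. At most $\bar s$ entries of $Ae_j$ exceed $\lambda$ in modulus, and the others have $\ell_1$ norm at most $\bar s\lambda$. Minimality therefore gives

$$\|\xi\|_1\le2\sqrt{\bar s}\,\|\xi\|_2+2\bar s\lambda.$$

Since $\|S\xi\|_\infty\le2\lambda_0$, (B.2) gives $\|\xi\|_2^2\le C\lambda\|\xi\|_1+C\lambda^2\|\xi\|_1^2$. Hence

$$\|\xi\|_1^2\le C\bar s\lambda\|\xi\|_1+C\nu\|\xi\|_1^2+8\bar s^2\lambda^2.$$

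The second claim follows because $\nu$ is small. $\square$

**Lemma A.2.** *On the same event, the input $u$ to $F_k$ satisfies $\|F_k(u)-Au\|_2^2\le C_3k\nu\|u\|_{4/3}^2$, where $C_3$ does not depend on $C_2$.*

*Proof.* Put $\alpha_r=2^{r/4}\|u^{(r)}\|_2$. Since $u_{(j)}\le j^{-3/4}\|u\|_{4/3}$,

$$\sum_r\alpha_r^2\le\sum_jj^{1/2}u_{(j)}^2\le\|u\|_{4/3}^{2/3}\sum_ju_{(j)}^{4/3}=\|u\|_{4/3}^2.\tag{A.1}$$

For active $r$, let $\xi_r=y^{(r)}-Au^{(r)}$. The vector $Au^{(r)}$ is feasible in (3.2), and $\lambda_k\le Ck\lambda$. Therefore

$$\|\xi_r\|_1\le2\|\widehat A-A\|_1\|u^{(r)}\|_1\le C\bar s\lambda\,2^{r/4}\alpha_r,\qquad\|S\xi_r\|_\infty\le Ck\lambda\,2^{-r/4}\alpha_r.$$

For $r\le r'$, use the first bound on $\xi_r$ and the second on $\xi_{r'}$. This gives

$$|\xi_r^{\mathrm T}S\xi_{r'}|\le Ck\nu\,2^{-(r'-r)/4}\alpha_r\alpha_{r'}.$$

Thus $\xi=\sum_{r\text{ active}}\xi_r$ satisfies $\xi^{\mathrm T}S\xi\le Ck\nu\sum_r\alpha_r^2$. By Cauchy–Schwarz and the definition of active indices,

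$$\lambda_k^2\|\xi\|_1^2\le Ck^2\nu^2\Big(\sum_{r\text{ active}}2^{r/2}\Big)\sum_r\alpha_r^2\le Ck\nu\sum_r\alpha_r^2.$$

Now (B.2) gives $\|\xi\|_2^2\le Ck\nu\sum_r\alpha_r^2$.

The inactive part of $u$ has squared norm $\sum_{r\text{ inactive}}2^{-r/2}\alpha_r^2\le k\nu\sum_r\alpha_r^2$, and $\|A\|_2$ is bounded. We conclude by (A.1). $\square$

*Proof of Theorem 4.1.* Write

$$\varepsilon_k=\|v_k-w_k\|_2,\quad\mu=C_2k\nu,\quad u=P_\mu(v_{k-1}),\quad a=P_\mu(w_{k-1}),\quad K=K_\mu(w_{k-1}).$$

The objective defining $u$ is 2-strongly convex. Comparing its values at $u$ and $a$, and then using the triangle inequality, gives

$$\|u-a\|_2^2+\mu\|u\|_{4/3}^2\le\|v_{k-1}-a\|_2^2+\mu\|a\|_{4/3}^2\le(\varepsilon_{k-1}+K^{1/2})^2.\tag{A.2}$$

By Lemma A.2, Cauchy–Schwarz and (A.2),

$$\begin{aligned}\varepsilon_k&\le(C_3k\nu)^{1/2}\|u\|_{4/3}+\rho\|u-a\|_2+\rho\|a-w_{k-1}\|_2\\&\le(\rho^2+C_3/C_2)^{1/2}(\varepsilon_{k-1}+K^{1/2})+K^{1/2}.\end{aligned}\tag{A.3}$$

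Take $C_2\ge\max\{1,C_3/(\bar\rho^2-\rho^2)\}$. Then $\varepsilon_k\le\bar\rho\,\varepsilon_{k-1}+CK_{k\nu}(w_{k-1})^{1/2}$, with $\varepsilon_0=0$. The final projection does not increase the error, so (4.1) follows.

By Young's convolution inequality, the squared errors for $h\le H$ sum to at most $C\sum_kK_{k\nu}(w_{k-1})$. The horizons $h>H$ contribute at most $C\rho^{2H}\le C\nu$. The error at horizon $h$ never exceeds $2\rho^h$, so the exceptional event contributes at most $Cd^{-2}\le C\nu$. As $\nu\le2K_\nu(w)$, this proves the first inequality in (4.2).

For the second, let $k_0=\lceil\log(1/\nu)/(2\log(1/\rho))\rceil$. Use $K_{k\nu}\le k_0K_\nu$ for $k\le k_0$, and $K_{k\nu}(w_{k-1})\le\rho^{2(k-1)}$ for $k>k_0$. $\square$

### A.2 Proof of Theorem 4.2

Let

$$\phi(N)=\min\big\{1,\ \nu(1+\sqrt{N/L})\big\}.$$

The function $\phi$ is nondecreasing, while $\phi(N)/\sqrt N$ is nonincreasing and at most $2\nu$. The following lemma hides hubs inside an arbitrary VAR.

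**Lemma A.3.** *Let $\bar s\le d^{1/4}$ and $0<\delta\le\delta_0$, for a small constant $\delta_0$. Let $\|A_0\|_2\le\rho$ and $u\in\mathbb R^d$. Let $J$ index the $N$ largest entries of $u$ in modulus, and let $P$ be a set of at least $d/2$ indices. There is a random matrix $B$ with the following properties.*

*(a) It vanishes outside $P\times J$ and has at most $\bar s$ nonzero entries per column. Also $\|B\|_{\max}\le\lambda$ and $\|B\|_2\le\delta$.*

*(b) For every fixed $x$,*
$$\mathbb E\|Bx\|_2^2\le4\delta^2\phi(N)\big\{\|x_J\|_1^2/N+\|x_J\|_2^2/\sqrt N\big\}.$$

*(c) If the data follow (1.1) with $A=A_0+B$, every estimator $\widetilde v$ satisfies*
$$\mathbb E\|\widetilde v-Bu\|_2^2\ge\delta^2\phi(N)Nu_{(N)}^2/32,$$
*where the expectation includes $B$.*

*Proof. Construction.* Set

$$\sigma=\lfloor\bar s\rfloor,\quad g=\max\{1,\lfloor\sqrt{N/L}\rfloor\},\quad m=\Big\lfloor\frac{N}{2g-1}\Big\rfloor,\quad\tau^2=\frac{\delta^2\phi(N)}{\bar sm}.$$

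Then $m(2g-1)\ge N/2$ and $m\ge N/(4g)\ge\sqrt N/4$. Since $g=1$ exactly when $N<4L$, we also have

$$Tm\tau^2\le3\delta^2L\ \ \text{if }g=1;\qquad T\tau^2\le6\delta^2\ \text{ and }\ m/g\le4L\ \ \text{if }g\ge2.\tag{A.4}$$

Choose $m$ disjoint cells in $J$, each of size $2g-1$. There are $\sigma g$ hubs, arranged in $\sigma$ teams of $g$. Independently for each team and each cell, assign the team's hubs to distinct positions of the cell, uniformly at random. Let $\vartheta_l$ equal $\tau\operatorname{sign}(u_j)$ at the $m$ positions $j$ of hub $l$, and zero elsewhere. We take $\operatorname{sign}(0)=1$.

As $\sigma g\le d^{3/4}$, we can choose disjoint sets $P_l\subset P$, one for each hub, each of size at least $d^{1/5}$. Draw $i_l$ uniformly from $P_l$, independently, and put

$$B=\sum_le_{i_l}\vartheta_l^{\mathrm T}.$$

*Properties (a) and (b).* Columns have at most $\sigma$ nonzero entries and rows have at most $m$. Hence $\|B\|_2^2\le\sigma m\tau^2\le\delta^2$. By (A.4), $\tau\le\lambda$. This proves (a).

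Each $\vartheta_l$ selects one uniform position in every cell, independently across cells. Adding the squared mean and the variance of $\vartheta_l^{\mathrm T}x$ gives

$$\mathbb E\|Bx\|_2^2\le\sigma g\tau^2\Big\{\frac{\|x_J\|_1^2}{(2g-1)^2}+\frac{\|x_J\|_2^2}{2g-1}\Big\}.$$

The lower bounds on $m$ now give (b).

*No hub can be located.* Fix $l$ and condition on all the other hubs. Let $A'$ be $A_0$ plus their contribution. Then $i=i_l$ and $\vartheta=\vartheta_l$ remain independent. In each cell, $\vartheta$ selects uniformly and independently among the $g$ positions left free by its team. We claim that every estimate of $i$ errs with probability at least $1/2$.

First we remove the effect of the initial state. Let $\Sigma$ and $\Sigma'$ be the stationary covariances under $A=A'+e_i\vartheta^{\mathrm T}$ and $A'$. Then

$$\Sigma-\Sigma'=\sum_{k\ge0}(A'^{\mathrm T})^k\big(A^{\mathrm T}\Sigma A-A'^{\mathrm T}\Sigma A'\big)A'^k.$$

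This matrix has Frobenius norm at most $C\|\vartheta\|_2\le C\delta$. By Pinsker's inequality, drawing $X_1$ from $N(0,\Sigma')$ changes the law of the data by at most $C\delta\le1/10$ in total variation. We make this change.

Next write $Z_t=Z_t'+Z_t''$, with independent Gaussian terms and $Z_t'\sim N(0,I/\kappa)$. Reveal $Z_2'',\dots,Z_T''$ to the statistician. Let $Q$ be the law of the enlarged data under $A'$, and put $\zeta_{t+1}=X_{t+1}-A'^{\mathrm T}X_t-Z_{t+1}''$. The likelihood ratio of $(i,\vartheta)$ with respect to $Q$ is

$$\Lambda_\vartheta=\exp\Big\{\kappa\sum_{t<T}\Big(X_{ti}\,\vartheta^{\mathrm T}\zeta_{t+1}-\tfrac12X_{ti}^2\|\vartheta\|_2^2\Big)\Big\}.$$

For an independent copy $\vartheta'$ of $\vartheta$,

$$\Lambda_\vartheta\Lambda_{\vartheta'}=\Lambda_{\vartheta+\vartheta'}\exp\Big(\kappa\,\vartheta^{\mathrm T}\vartheta'\sum_{t<T}X_{ti}^2\Big).$$

Under the law $\Lambda_{\vartheta+\vartheta'}\,dQ$, the transition matrix has norm at most $\rho+3\delta\le(1+\rho)/2$. So $(X_{ti})_{t<T}$ is centered Gaussian, with a covariance matrix of bounded spectral norm. Since $0\le\vartheta^{\mathrm T}\vartheta'\le\delta^2$, the moment generating function of a Gaussian quadratic form gives

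$$\mathbb E_Q\Lambda_\vartheta\Lambda_{\vartheta'}\le\exp(CT\vartheta^{\mathrm T}\vartheta').$$

Here $\vartheta^{\mathrm T}\vartheta'/\tau^2$ is binomial with parameters $m$ and $1/g$. By (A.4), for small $\delta_0$,

$$\log\mathbb E_Q(\mathbb E_\vartheta\Lambda_\vartheta)^2\le\max\big\{3C\delta^2L,\ 4L(e^{6C\delta^2}-1)\big\}\le L/50.$$

This bounds the Kullback–Leibler divergence from $Q$ of the law of the data given $i$. Fano's inequality gives an error probability of at least $1-(L/50+\log2)/(L/5)\ge0.6$. Subtracting $1/10$ proves the claim.

*Property (c).* On $P_l$, the vector $Bu$ vanishes except at $i_l$, where it is at least $m\tau u_{(N)}$. Estimate $i_l$ by the position in $P_l$ where $|\widetilde v|$ is largest. When this estimate is wrong, the squared error on $P_l$ is at least $m^2\tau^2u_{(N)}^2/2$. Summing over the hubs gives a risk of at least $\sigma gm^2\tau^2u_{(N)}^2/4$. Finally, $\sigma\ge\bar s/2$ and $gm\ge N/4$. $\square$

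*Proof of Theorem 4.2.* Put $u_k=A_0^kw$ and

$$W=\max_{k\ge0,\ 1\le N\le d}\phi(N)\,N\,(u_k)_{(N)}^2.$$

Let $(h,N)$ attain the maximum. Apply Lemma A.3 with $u=u_h$ and $P=\{1,\dots,d\}$. By (a), $A=A_0+B$ lies in $\mathcal N(A_0)$. It suffices to prove

$$\mathbb E R(\widetilde w,A)\ge cW,\qquad\mathbb E\Gamma(A)\le C\Gamma(A_0),\qquad\Gamma(A_0)\le CL^3W,\tag{A.5}$$

because the supremum of a ratio is at least the ratio of the expectations. We shall use the identity

$$w_k-u_k=\sum_{i<k}A^{k-1-i}Bu_i,\qquad\text{where }\|A\|_2\le(1+\rho)/2.\tag{A.6}$$

*First inequality.* For every $i$ and every $j\le N$,

$$(u_i)_{(j)}^2\le\frac{W}{j\phi(j)}\le\frac{W\sqrt N}{\phi(N)\,j^{3/2}}.$$

Summing these bounds in (b) gives $\mathbb E\|Bu_i\|_2^2\le76\delta^2W$. By (A.6), $\mathbb E\|w_h-u_h\|_2^2\le C\delta^2W$, with $C$ independent of $\delta$.

Set $\widetilde w_0=w$ and $\widetilde v=\widetilde w_{h+1}-A_0\widetilde w_h$. Since $w_{h+1}-A_0w_h=Bw_h$,

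$$\|\widetilde v-Bu_h\|_2\le\|\widetilde w_{h+1}-w_{h+1}\|_2+\|\widetilde w_h-w_h\|_2+\delta\|w_h-u_h\|_2.$$

By (c),

$$\delta(W/32)^{1/2}\le\{2\,\mathbb ER(\widetilde w,A)\}^{1/2}+C\delta^2W^{1/2}.$$

Taking $\delta$ to be a small constant proves the first inequality.

*Second inequality.* By (b) and $\|a_J\|_1^2\le\sqrt N\|a\|_{4/3}^2$, every fixed $a$ satisfies $\mathbb E\|Ba\|_2^2\le16\delta^2\nu\|a\|_{4/3}^2$. Together with $\|B\|_2\le\delta$, this gives $\mathbb E\|Bx\|_2^2\le CK_\nu(x)$ for every fixed $x$. By (A.6) and Young's inequality,

$$\sum_k\mathbb E\|w_k-u_k\|_2^2\le C\Gamma(A_0).$$

Now use $K_\nu(w_k)\le2K_\nu(u_k)+2\|w_k-u_k\|_2^2$.

*Third inequality.* Let $a$ retain the entries of $u_k$ whose rank $j$ satisfies $\phi(j)<1$. These entries obey $(u_k)_{(j)}^2\le W\sqrt L/(\nu j^{3/2})$, and the others obey $(u_k)_{(j)}^2\le W/j$. Hence

$$K_\nu(u_k)\le W\sum_{j\le d}\frac1j+W\sqrt L\Big(\sum_{j\le d}\frac1j\Big)^{3/2}\le CL^2W.$$

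With $k_0\le CL$ as in Section A.1, the terms $k\ge k_0$ of $\Gamma(A_0)$ sum to at most $C\nu\le2CK_\nu(u_0)$. This completes (A.5). $\square$

### A.3 Proofs of the Remaining Results

*Proof of Theorem 4.5.* Choose $\bar\rho=\min\{b_0^{1/8}\rho,(1+\rho)/2\}$, so that $\bar\rho\le b_0^{-1/8}(M\rho)^{1/2}$. By Hölder's inequality,

$$\|w_k\|_{4/3}^2\le\|w_k\|_1\|w_k\|_2\le(M\rho)^k.$$

For $h\le H$, (4.1) therefore bounds the squared error by $Ch\nu(M\rho)^{h-1}$. The squared error is always at most $4\rho^{2h}$, so the exceptional event adds at most $4\nu\rho^{2h}$. For $h>H$ we have $\nu\ge h^{-4}$, and so $\rho^{2h}\le Ch\nu(M\rho)^{h-1}$. This proves the upper bound.

For the lower bound, take disjoint layers of indices $J_0=\{1\},J_1,\dots,J_{h-1}$, with sizes $N_0=1$ and $N_{k+1}=\lceil bN_k\rceil$. Then $b^k\le N_k\le b^{k+1}/(b-1)$, and the layers use at most $d/2$ indices.

For each $k$, partition $[0,1]$ into equal intervals $I_j$, $j\in J_k$. Define

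$$(A_0)_{ij}=MN_k\,|I_i\cap I_j|\qquad(i\in J_{k+1},\ j\in J_k,\ k\le h-2),$$

and set all other entries to zero. The nonzero columns sum to $M$. The rows in $J_{k+1}$ sum to $MN_k/N_{k+1}\le M/b$. Thus $\|A_0\|_2\le M/\sqrt b=\rho$. A column has at most $\lceil b\rceil+1$ nonzero entries, and at most $b$ when $b$ is an integer. So $A_0\in\mathcal M$, and

$$A_0^ke_1=\frac{M^k}{N_k}\mathbf 1_{J_k},\qquad\|A_0^ke_1\|_2^2\asymp\rho^{2k}\qquad(k\le h-1).\tag{A.7}$$

Apply Lemma A.3 with $u=A_0^{h-1}e_1$, $J=J_{h-1}$ and $\delta=\min\{\delta_0,\rho\}$. Take $P$ to be the complement of the layers.

The matrix $B$ occupies rows and columns in which $A_0$ vanishes, and $\|B\|_1\le\bar s\lambda\le M$. Hence $A=A_0+B\in\mathcal M$ and $A^he_1=Bu$. By (c), the minimax risk is at least $c\rho^{2h}\phi(b^{h-1})$. This is the stated bound, because $\rho^2\sqrt b=M\rho$. $\square$

*Proof of Corollary 4.6.* For parts 1 and 2, sum the upper bounds over $h$ and use the lower bound at $h=1$.

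For part 3, note that $\rho^{2h}=(M/\rho)^{-\theta h}$. Split the sum of the upper bounds at an $h$ with $(M/\rho)^{-h}\asymp\nu\log(1/\nu)$. Each part is at most $C(\nu\log(1/\nu))^\theta$. In the lower bound, take the first $h$ with $b^{h-1}\ge L/\nu^2$. This $h$ is admissible because $b^{h-1}\le bT^2/L\le cd$. It gives $c\rho^{2h}\ge c'(\nu/\sqrt L)^\theta$.

For the long run vector, apply Minkowski's inequality to $\sum_h\widehat w_h$ and sum in the same way. In the lower bound construction, this vector is $Bu$ plus a known vector, so Lemma A.3(c) applies to it as well. $\square$

*Proof of Proposition 4.7.* Here $\nu\asymp\lambda^2$. Since $\Psi=I$, we have $\Sigma e_i=e_i$ whenever $Ae_i=0$.

*Iterated forecast.* Take the largest $h$ with $N_{h-1}\lambda^2\le\rho^2$. With $A_0$ as in (A.7) and $i$ outside the layers, let

$$A=A_0+\lambda e_i\mathbf 1_{J_{h-1}}^{\mathrm T}\in\mathcal M.$$

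For $j\in J_{h-1}$ we have $\mathbb ES_1e_j=\lambda e_i$. By Lemma B.1, with probability tending to one, zero is feasible in (3.1) for all these $j$. On that event $\widehat AA^{h-1}e_1=0$.

Lemma A.1 gives $\|\widehat A\|_1\le M$ and $\|\widehat A-A\|_1\le C\lambda$. In particular, $\max_j|\widehat A_{ij}|\le C\lambda$. Therefore

$$|(\widehat A^he_1)_i|=|e_i^{\mathrm T}\widehat A(\widehat A^{h-1}-A^{h-1})e_1|\le Ch\lambda^2M^{h-2}.$$

On the other hand, $(A^he_1)_i=\lambda M^{h-1}$. Since $h\lambda\to0$ and $(M/\rho)^h\asymp1/\lambda$, the squared error is at least $c\lambda^2M^{2h}\asymp\rho^{2h}\asymp\nu^{1/\beta}$.

*Direct forecast.* Let $A=A_0$ have layers $J_0,\dots,J_h$, where $h$ is the first index with $M^h/N_h\le\lambda$. The layers use $O(\lambda^{-2})$ indices, and $\rho^{(1+\beta)h}\asymp\lambda$.

Now $\mathbb ES_he_1=\Sigma w_h=w_h$ has all its entries in $[0,\lambda]$. By Lemma B.1, the direct estimate is zero with probability tending to one. Its squared error is then $\|w_h\|_2^2\asymp\rho^{2h}\asymp\nu^{1/(1+\beta)}$. $\square$

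*Proof of Theorem 4.8.* Lemmas A.1 and A.2 and Appendix B remain valid under these assumptions. By the Riesz–Thorin theorem, $\|A\|_{4/3}\le(\|A\|_1\|A\|_2)^{1/2}\le\kappa$.

Choose $\ell$ with $\kappa\rho^\ell\le1/2$, and divide the steps into cycles of length $\ell$. Modify the estimator in three ways:

- Apply the shrinkage $P_{C_2k\nu}$ only at the first step of each cycle.
- Replace each $F_k(x)$ by its Euclidean projection onto $\{y:\|y\|_{4/3}\le\kappa\|x\|_{4/3}\}$. This convex set contains $Ax$, so Lemma A.2 still holds.
- Use the radius $\kappa\rho^h$ in the final projection.

Consider a cycle that starts at step $k$, with $u$ and $K$ as in (A.2). All inputs within the cycle have $\ell_{4/3}$ norm at most $\kappa^\ell\|u\|_{4/3}$. Hence, for $1\le i\le\ell$,

$$\|v_{k-1+i}-A^iu\|_2\le C(k\nu)^{1/2}\|u\|_{4/3}.$$

As in (A.3),

$$\varepsilon_{k-1+i}\le(\|A^i\|_2^2+C/C_2)^{1/2}(\varepsilon_{k-1}+K^{1/2})+\kappa K^{1/2}.$$

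For large $C_2$, the coefficient of $\varepsilon_{k-1}$ is at most $3/4$ when $i=\ell$, and it is bounded for the other $i$. Summing squares over the cycles, and finishing as in Section A.1, gives (4.2). $\square$

## B Supporting Lemmas

These lemmas use only $cI\preceq\Sigma\preceq CI$ and $\|A^k\|_2\le C\rho^k$. The first two are standard; compare Han, Lu and Liu (2015) and Basu and Michailidis (2015).

**Lemma B.1.** *For fixed unit vectors $x,y$, any $h\ge0$ and $0<z\le n$, with probability at least $1-4e^{-z}$,*

$$\Big|\frac1n\sum_{t=1}^nx^{\mathrm T}X_tX_{t+h}^{\mathrm T}y-x^{\mathrm T}\Sigma A^hy\Big|\le C\sqrt{z/n}.$$

*Proof.* Let $Y$ be either of the Gaussian vectors $(x^{\mathrm T}X_t\pm y^{\mathrm T}X_{t+h})_{t\le n}$. Its covariance $V$ has bounded absolute row sums, so $\|V\|_2\le C$. By Laurent and Massart (2000, Lemma 1), with probability at least $1-2e^{-z}$,

$$\big|\|Y\|_2^2-\operatorname{tr}V\big|\le2\|V\|_{\mathsf F}\sqrt z+2\|V\|_2z.$$

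Polarization completes the proof. $\square$

**Lemma B.2.** *Consider a block with $n\ge CL$ and a fixed vector $u$. Each of the following holds with probability at least $1-d^{-4}$:*

$$\|SAu-S_1u\|_\infty\le C_1\sqrt{L/n}\,\|u\|_2,\tag{B.1}$$

$$x^{\mathrm T}Sx\ge c\|x\|_2^2-C(L/n)\|x\|_1^2\quad\text{for all }x.\tag{B.2}$$

*Proof.* For (B.1), apply Lemma B.1 with $z=6L$ to each coordinate of $SAu$ and of $S_1u$.

For (B.2), fix a small constant $\eta$. Apply Lemma B.1, with $z$ a small multiple of $n$, on $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2m$. The nets have at most $(9d)^{2m}$ points in total. For $m=\lfloor c'n/L\rfloor$, a union bound gives $|x^{\mathrm T}(S-\Sigma)x|\le\eta$ for all $2m$-sparse unit vectors $x$.

By Lemma 12 in the supplement to Loh and Wainwright (2012), this implies

$$|x^{\mathrm T}(S-\Sigma)x|\le27\eta\big(\|x\|_2^2+\|x\|_1^2/m\big)\quad\text{for all }x.$$

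Since $\Sigma\succeq cI$, (B.2) follows. $\square$

**Lemma B.3.** *The joint law of the blocks is within $d^{-4}$ in total variation of the product of their marginal laws.*

*Proof.* Two observations $k\ge C$ steps apart have mutual information

$$-\tfrac12\log\det\big\{I-\Sigma^{-1/2}(A^{\mathrm T})^k\Sigma A^k\Sigma^{-1/2}\big\}\le Cd\rho^{2k}.$$

By the Markov property, the Kullback–Leibler divergence of the joint law from the product is a sum of $H$ such terms. In each term, $k\ge n_H$ exceeds a large multiple of $L$. Pinsker's inequality completes the proof. $\square$
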